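# The Worst-Case Gain from Replication in DAG Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Executing the same operation on several processors can save communication in a parallel schedule. On $P$ processors, such *replication* reduces the optimal cost by a factor of at most $P$, and this is essentially attained when communication is extremely expensive. We study how much replication can gain on machines with more moderate communication costs.

For unit-weight DAGs in the BSP model, with cost $1\le g\le P$ per communicated value and an arbitrary synchronization cost, we show that the worst-case gain is $\sqrt{gP}$ up to logarithmic factors. For constant $g$ and in-degrees polynomial in $P$, it lies between $\Omega(\log^2P/\log\log P)$ and $O(\log^2P)$. These last two bounds also hold in the communication delay model on identical processors, for arbitrary in-degrees and node weights, provided that the optimal makespan is at least the delay. The previous bounds in that model were $\Omega(\log P/\log\log P)$ and $O(\log^2 n\log P)$ for $n$ nodes. All our upper bounds come from polynomial-time algorithms that remove replication from a given schedule.

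## 1 Introduction

A static computation can be described by a directed acyclic graph (DAG), whose nodes are operations and whose edges are data dependencies. A parallel schedule has to spread the nodes over the processors and pay for the values that travel between them. If a processor needs a value computed elsewhere, it may be cheaper to compute that value again. Many scheduling algorithms exclude this option, so it is important to know what the exclusion costs.

Papp, Böhnlein and Yzelman [1] recently studied this question in the Bulk Synchronous Parallel (BSP) model. In their experiments, the savings from replication grow with the number of processors $P$, the bandwidth cost $g$ and the synchronization cost $L$. They also construct a DAG on which replication gains a factor arbitrarily close to $P$. However, this construction has $g>P^2$: sending one value takes longer than $P^2$ operations.

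This leaves the basic quantitative questions open. How large can the gain be when $g$ is a small constant? How does it grow with $g$? Which DAGs allow a large gain? Even in the simpler communication delay model, where data volume is free, no polylogarithmic bound in terms of $P$ alone was known.

We answer these questions up to logarithmic or smaller factors, taking the worst case over $L$. For unit-weight DAGs in BSP with $1\le g\le P$, the largest gain is $\sqrt{gP}$ up to logarithmic factors. Hence replication can gain a polynomial factor already at $g=1$, and a factor $\Omega(P)$ at $g=P$.

For constant $g$, a polynomial gain requires nodes with a very large number of inputs. If the in-degrees are polynomial in $P$, then replication can always be removed at a loss of $O(\log^2P)$. This is optimal up to a factor $O(\log\log P)$, already for in-degree 2. We obtain the same pair of bounds in the communication delay model on identical processors, under the usual assumption that the makespan is at least the delay.

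Our lower bounds use DAG sizes and latencies that are exponential in a power of $P$. They describe the worst case for a given number of processors, and do not predict the savings on benchmarks.

## 2 Related Work

The BSP model is due to Valiant [2]. Papp, Anegg and Yzelman [3] analyze it as a model for scheduling general DAGs, and observe that replication can lower the optimum. Apart from the trivial upper bound $P$ and the example in [1], we are not aware of earlier bounds on how the worst-case gain in BSP grows with $P$ and $g$.

With communication delays, replication has a longer history. Papadimitriou and Yannakakis [4] give a 2-approximation with replication on an unlimited number of processors. Jung, Kirousis and Spirakis [5] prove lower bounds on the recomputation that good schedules need. For a limited number of processors, Lepère and Rapine [6] give an approximation algorithm with replication, and Davies et al. [7] give one without it.

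The closest work is by Maiti, Rajaraman, Stalfa, Svitkina and Vijayaraghavan [8]. For makespans at least as large as the delay, they remove replication at a loss of $O(\log^2n\log P)$. They also give an instance with $n=\Theta(P)$ and gain $\Omega(\log P/\log\log P)$. Their transformation is used for non-uniform delays in [9]. On identical processors, we remove $n$ from their upper bound, and we raise their lower bound by a factor $\log P$. Their upper bound also covers processors of different speeds, which we do not consider, and we do not improve their lower bound as a function of $n$.

Our proofs borrow several tools. Choosing an owner from a common random sample is in the spirit of min-wise hashing [10], and routing through intermediate processors goes back to Valiant [11]. Processing regions in order of how many tiles overlap in them resembles tessellation schemes for stencils [12]. The lower bounds use a relative-entropy form of Shearer's inequality [13] and Talagrand's induction method for product spaces [14]. We prove the versions that we need.

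## 3 Background & problem definitions

### 3.1 Preliminaries

We consider a DAG on $n$ nodes and $P\ge2$ identical processors, indexed by $[P]=\{1,\dots,P\}$. For an edge $(u,v)$, we call $u$ a parent of $v$. A schedule is *non-replicating* if it computes every node exactly once. A *replicating* schedule computes every node at least once. The corresponding optimal costs are $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm rep}$.

We write $\log$ for the base-2 logarithm. All hidden constants are absolute, and lower bounds are stated for sufficiently large $P$.

### 3.2 BSP scheduling

We use the unit-weight model of [1]. A schedule consists of $S$ supersteps. In superstep $s$, each processor $p$ first computes a set $V_{p,s}$ of nodes, and then the processors exchange values. A value is *present* on $p$ once $p$ has computed or received it. A processor can compute a node if all its parents are present, and it can send any value that is present.

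Let $w_s=\max_p|V_{p,s}|$ be the *work* of superstep $s$. Its *volume* $h_s$ is the largest number of values that one processor sends, or that one processor receives. A value sent to several targets is counted once per target. With $W=\sum_sw_s$ and $H=\sum_sh_s$, the cost of the schedule is
$$W+gH+LS .$$

### 3.3 Scheduling with communication delays

Here each node has a weight $\omega(v)>0$, and there is a delay $c>0$. Each copy of $v$ occupies one processor for an uninterrupted interval of length $\omega(v)$. A copy may start on $p$ at time $t$ if every parent has a copy that finishes on $p$ by time $t$, or on another processor by time $t-c$. The cost is the makespan.

## 4 Theoretical results

**Definition.** The *replication gain* $\rho(P,g)$ is the supremum of $\mathrm{OPT}/\mathrm{OPT}_{\rm rep}$ in BSP, over all unit-weight DAGs and all $L\ge0$. We write $\rho_\Delta(P,g)$ if in-degrees are restricted to at most $\Delta$. In the delay model, $\rho_{\rm del}(P)$ is the supremum over all weighted DAGs and all delays with $\mathrm{OPT}_{\rm rep}\ge c$.

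The condition $\mathrm{OPT}_{\rm rep}\ge c$ is also used in [8]. Without it, a source with $P$ children and a huge delay already has gain $\Omega(P)$.

We sketch the arguments in this section. Complete proofs are in Appendix A.

### 4.1 General DAGs in BSP

**Theorem 1.** For $1\le g\le P$,
$$\Omega\!\left(\sqrt{\frac{gP}{\log(2P/g)}}\right)\ \le\ \rho(P,g)\ \le\ O\!\left(\sqrt{gP}+g\log^2P\right).$$

For $g\le P/\log^4P$, the upper bound is $O(\sqrt{gP})$, and the two sides differ by $O(\sqrt{\log P})$. Together with the trivial bound $P$, the theorem gives $\rho(P,g)=O(\sqrt{gP}\log P)$ in the whole range.

*Proof sketch.* Among the nodes first computed in a given superstep, the set $T(v)$ of processors that compute $v$ can only shrink along an edge. Processing the nodes by decreasing $|T(v)|$ thus removes replication, but it may take $P$ rounds. We instead sample processors separately for each scale of $|T(v)|$, and count only the sampled ones. This handles almost all nodes in $O(\log^2P)$ rounds. The few exceptions with $|T(v)|$ below a threshold $K$ take $O(K)$ further rounds. The other exceptions have widely replicated inputs, which one processor can collect at a relative cost of $gP/K$. Balancing gives $K\approx\sqrt{gP}$.

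The lower bound forces the same choice on every schedule. Data nodes are indexed by the points of a $K$-dimensional grid, and further nodes read whole subcubes. Either one processor handles half of the data, or an isoperimetric inequality yields a path that changes processors almost $K$ times. ∎

### 4.2 Limited in-degree and communication delays

**Theorem 2.** For all $g\ge0$ and $\Delta\ge2$,
$$\Omega\!\left(\frac{\log^2P}{\log\log P}\right)\ \le\ \rho_\Delta(P,g)\ \le\ O\big((1+g)\log P\,\log(P\Delta)\big).$$
Moreover, $\rho(P,0)=O(\log^2P)$, with no restriction on in-degrees.

In-degrees are always less than $n$. Hence, for constant $g$, a gain polynomial in $P$ requires $n\ge2^{P^{\Omega(1)}}$. The large size of the construction behind Theorem 1 is therefore unavoidable.

**Theorem 3.** In the communication delay model,
$$\Omega\!\left(\frac{\log^2P}{\log\log P}\right)\ \le\ \rho_{\rm del}(P)\ \le\ O(\log^2P).$$
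The lower bound holds already for unit weights and in-degree 2.

*Proof sketch for Theorems 2 and 3.* In these settings, one processor can afford to collect the inputs of all exceptional nodes. Only the cost of the sampling procedure remains.

For the lower bound, we create $\Theta(\log^2P)$ levels, each with one task per nonempty subset of $[P]$. A task precedes its subsets on the next level. Task lengths follow the distribution of a random set that loses a $\Theta(1/\log P)$ fraction of its elements per level. An entropy inequality shows that this deletion process escapes from any family small enough for one processor. Consequently, finishing all levels takes $\Omega(\log^2P/\log\log P)$ communication rounds, whereas a replicating schedule needs no communication at all. ∎

Each upper bound is a deterministic transformation of a given schedule, with running time polynomial in the size of the input and in $P$. This also limits how much replication can affect approximability. For example, consider unit-weight BSP scheduling with constant $g$ and in-degree $P^{O(1)}$. An $\alpha$-approximation for either variant, with or without replication, gives an $O(\alpha\log^2P)$-approximation for the other.

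## 5 Conclusion

The worst-case gain from replication has two sources. Avoiding latency alone is worth a factor of about $\log^2P$. Avoiding latency and data movement together is worth about $\sqrt{gP}$ for unit weights and $1\le g\le P$.

We leave a gap of $\log\log P$ in Theorem 3, and a gap of $\sqrt{\log P}$ in Theorem 1 for constant $g$. It also remains open to find tight bounds in terms of $n$, or for a prescribed value of $L$.

## A Proofs of the theoretical results

### A.1 A layering lemma

Let $N$ be a set of weighted nodes in a DAG. Suppose that each $v\in N$ has a nonempty set $T(v)\subseteq[P]$, and that
$$T(u)\supseteq T(v)\quad\text{for every edge }(u,v)\text{ within }N. \tag{1}$$
The *scale* of $v$ is $\lfloor\log|T(v)|\rfloor$. Given a set $Z_i\subseteq[P]$ for each scale $i$, let $X(v)=T(v)\cap Z_i$ for the nodes of scale $i$.

Fix an integer $\lambda\ge1$. We call $v$ *regular* if $1\le|X(v)|\le6\lambda$, and *exceptional* otherwise. The *owner* of a regular node is $\min X(v)$, which belongs to $T(v)$.

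We order the scales decreasingly, and split each scale into $6\lambda+2$ *layers*. The first layer contains the nodes with $|X(v)|>6\lambda$. It is followed by the layers with $|X(v)|=6\lambda,\dots,1,0$. Thus the first and last layers of each scale are exceptional, and the others are regular.

**Lemma 4.** No edge goes to an earlier layer, and the endpoints of an edge within a regular layer have the same owner. In polynomial time, one can choose the sets $Z_i$ so that the exceptional nodes have total weight at most $2e^{-\lambda}\omega(N)$.

*Proof.* By (1), the scale does not increase along an edge $(u,v)$. If it stays the same, then $X(u)\supseteq X(v)$. Within a regular layer, these two sets have equal size, so they coincide. This proves the first sentence.

Put each processor into $Z_i$ independently with probability $\min(1,\lambda/2^i)$. If this probability is 1, then every node of scale $i$ has $1\le|X(v)|<2\lambda$. Otherwise, $|X(v)|$ is binomial with mean in $[\lambda,2\lambda]$. Hence $\Pr[X(v)=\emptyset]\le e^{-\lambda}$, and
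$$\Pr[|X(v)|>6\lambda]\le e^{-6\lambda}\,\mathbb E\,e^{|X(v)|}\le e^{2(e-1)\lambda-6\lambda}\le e^{-\lambda}.$$
So the weight bound holds in expectation. All conditional probabilities are binomial tails, so the method of conditional expectations finds suitable sets deterministically. ∎

### A.2 Proof of the upper bound in Theorem 3

Take a replicating schedule of makespan $C$. We construct a non-replicating schedule of makespan $O(\log^2P)(C+c)$.

Let *window* $s$ be the interval $[sc,(s+1)c)$, and let $N_s$ contain the nodes whose earliest copy starts in this window. For $v\in N_s$, let $T(v)$ be the set of processors that start a copy of $v$ in window $s$. A node is *short* if $\omega(v)\le c$, and *long* otherwise.

Consider an edge $(u,v)$ within $N_s$ and a processor $p\in T(v)$. A remote copy of $u$ cannot serve this copy of $v$, because it would have to finish before time $sc$. Hence $p$ runs a copy of $u$ entirely within window $s$. This shows that $u$ is short, and that (1) holds.

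For each $p$, the short nodes of $N_s$ with $p\in T(v)$ have total weight at most $2c$. Apply Lemma 4 to the short nodes of $N_s$, with $\lambda=\lceil\ln(2P)\rceil$. We obtain $J=O(\log^2P)$ layers, and the exceptional weight is at most $2e^{-\lambda}\cdot2cP\le2c$.

Let $\Lambda=3J+3$. We replace window $s$ by the *slot* $[s\Lambda c,(s+1)\Lambda c)$, used as follows.

- Each layer in turn gets time $2c$ for computation, followed by a pause of length $c$. Regular nodes run on their owners. Exceptional nodes run on one fixed processor that starts some copy in window $s$ of the original schedule. Within a layer, each processor follows a topological order.
- At time $(s+1)\Lambda c-3c$, every long node of $N_s$ starts on the processor of one of its earliest copies. No processor gets two such nodes.

By Lemma 4 and the pauses, all edges leaving short nodes are respected.

Now let $v\in N_s$ be long, and suppose that its chosen copy finishes in window $s'$. Then $s'\ge s+1$ and $\omega(v)\le(s'-s+1)c$. In the new schedule, $v$ finishes by time
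$$(s+1)\Lambda c-3c+(s'-s+1)c\ \le\ s'\Lambda c-c .$$
No child of $v$ starts before window $s'$ in the original schedule, so all edges leaving $v$ are respected. The processor of $v$ starts no original copy in the windows strictly between $s$ and $s'$, so it receives no work in those slots.

The new schedule is therefore valid, and its makespan is at most $\Lambda(C+c)$. Only the at most $n$ nonempty sets $N_s$ need to be processed. ∎

### A.3 Proof of the upper bounds in Theorems 1 and 2

A *multicast of load $h$* is a set of values, each with a source on which it is present and a set of targets. Every processor is the source of at most $h$ values, and a target of at most $h$ values.

**Lemma 5.** A multicast of load $h$ can be carried out

1. in $\lceil\log P\rceil$ supersteps of volume at most $2h$;
2. in two supersteps of volume at most $h+t$, if every value has at most $t$ targets.

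*Proof.* For the first claim, spread each value by repeated doubling among its source and its targets. In one superstep, a processor sends at most one copy of each of at most $2h$ values, and receives at most $h$ values.

For the second, discard values without targets, and weigh each remaining value by its number of targets. The total weight is at most $Ph$. Assign the values one by one to the currently lightest processor. Every processor ends with weight at most $h+t$. Send each value to its assigned processor, and from there to its targets. ∎

**Lemma 6.** A replicating BSP schedule with parameters $W,H,S$ can be transformed in polynomial time into a non-replicating one with parameters $W',H',S'$, satisfying either of the following.

(a) For any chosen integer $K\ge1$,
$$W'=O(W\log^2P),\quad H'\le H+O(W\log^2P)+\frac{P(W+H)}{K},\quad S'=O\big(S(\log^2P+K)\big).$$

(b) If all in-degrees are at most $\Delta$, and $F=\log P\,\log(P\Delta)$,
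$$W'=O(FW),\qquad H'\le H+O(FW),\qquad S'=O(FS).$$

*Proof.* Let $\lambda=\lceil\ln(2P^2)\rceil$ for (a), and $\lambda=\lceil\ln(2P^2\Delta)\rceil$ for (b).

**Relays.** We first choose processors to store the values that the original schedule recomputes later. Form a bipartite multigraph with a left and a right vertex for each superstep. If a node $v$ is computed in supersteps $s'<s$ and in none between them, add an edge labelled $v$ from the left vertex $s'$ to the right vertex $s$.

Both vertices of superstep $s$ have degree at most $Pw_s$. Split each of them into at most $w_s$ vertices of degree at most $P$. By Kőnig's theorem, a bipartite multigraph of maximum degree at most $P$ has a proper edge colouring with $P$ colours, computable in polynomial time. We call the colour of an edge its *relay*. At either vertex of superstep $s$, each processor is the relay of at most $w_s$ edges.

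**Invariant.** We simulate the supersteps in order. Before simulating superstep $s$, the following holds.

- We have computed exactly the nodes that the original schedule computes before $s$, each once.
- Every processor has all values that it originally computed or received before $s$.
- For every edge whose left vertex precedes $s$, the relay has the corresponding value.

Write $w=w_s$, and let $N$ be the set of nodes first computed in superstep $s$.

**Step 1: old nodes.** The relays deliver $V_{p,s}\setminus N$ to each processor $p$. This is a multicast of load $w$, and we use Lemma 5(1).

**Step 2: new nodes.** For $v\in N$, let $T(v)=\{p:v\in V_{p,s}\}$. After Step 1, every parent of $v$ outside $N$ is present on all of $T(v)$. A parent in $N$ cannot have been received before superstep $s$, so (1) holds. Each processor belongs to at most $w$ of the sets $T(v)$, so the multicasts below have load $w$. Our goal is to compute each $v\in N$ once and make it present on all of $T(v)$.

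Suppose first that $w<\lambda$. By (1), a directed path in $N$ has at most $w$ nodes. Process the nodes by their depth within $N$. For each depth, compute every node $v$ on $\min T(v)$, and deliver it to $T(v)$ by Lemma 5(1). This takes $O(\lambda\log P)$ supersteps, each with work and volume $O(w)$.

Now suppose that $w\ge\lambda$. Apply Lemma 4, and let $N_{\rm exc}$ be the set of exceptional nodes. Since $|N|\le Pw$, we have $|N_{\rm exc}|\le w/P$ in (a), and $|N_{\rm exc}|\le w/(P\Delta)$ in (b). Process each scale, in decreasing order, as follows.

1. Compute the first layer as described below, and send its values directly to all processors.
2. For each regular layer in turn, compute every node $v$ on its owner, and deliver it to $X(v)$ by Lemma 5(2). The volume per superstep is at most $w+6\lambda\le7w$.
3. Deliver every regular node $v$ of the scale to $T(v)$ by Lemma 5(1).
4. Compute the last layer as described below, and send its values directly to all processors.

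The owner of a regular node $v$ has each parent $u\in N$ in time. If $u$ has a larger scale, then it is present on $T(u)\supseteq T(v)$. If it is in an earlier layer of the same scale, then it is present on $X(u)\supseteq X(v)$. If it is in the same layer, then it has the same owner.

For an exceptional node $v$, all parents outside its layer are present on $T(v)$ when that layer begins. We compute an exceptional layer by one of two methods.

*Central method.* In one superstep, send to processor 1 all parents from outside the layer that it still lacks. Then compute the whole layer on processor 1.

*Local method.* For a layer of scale $i$, group the nodes by $|T(v)|$. Process these at most $2^i$ groups in decreasing order, using one superstep each. Compute $v$ on $\min T(v)$, and send it to all processors in the same superstep. This is valid because, by (1), no edge goes to an earlier group, and an edge within a group has $T(u)=T(v)$.

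In (b), we always use the central method. It collects at most $\Delta|N_{\rm exc}|\le w$ parents.

In (a), we use the local method if $2^i<K$, which takes fewer than $4K$ supersteps over all scales. Otherwise we use the central method. Each value collected by the central method is then present on at least $K$ processors in the original schedule. That schedule has at most $P(W+H)$ pairs consisting of a value and a processor on which it is ever present. Each value is collected at most once, so the collection volume over the *entire* simulation is at most $P(W+H)/K$.

In both cases, the exceptional nodes of superstep $s$ need total work at most $w$. Sending them to all processors needs total volume at most $P|N_{\rm exc}|\le w$.

**Step 3: communication.** Now all of $V_{p,s}$ is present on $p$, for every $p$. We perform the original communication phase, with volume $h_s$. In one further superstep, for each edge at the left vertex $s$, a processor $p$ with the corresponding node in $V_{p,s}$ sends that value to the relay. This has volume at most $w$, and it restores the invariant.

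Simulating superstep $s$ takes $O(\lambda\log P)$ supersteps, plus $4K$ in (a). Its total work is $O(w\lambda\log P)$. Its total volume is $h_s+O(w\lambda\log P)$, apart from the collection volume in (a) bounded above. Summing over $s$ proves the lemma. ∎

For $g\ge1$, we have $W+H\le W+gH$. Hence (a) increases the cost by a factor $O(g\log^2P+K+gP/K)$, and $K=\lceil\sqrt{gP}\rceil$ gives the upper bound in Theorem 1. Part (b) gives the first upper bound in Theorem 2. The second follows from (a) with $g=0$ and $K=1$.

### A.4 Proof of the lower bound in Theorem 1

A *pattern* is a vector $y\in([m]\cup\{*\})^K$. Coordinate $i$ is *fixed* if $y_i\ne*$. The subcube $B(y)\subseteq[m]^K$ consists of the points that agree with $y$ on its fixed coordinates. For $A\subseteq[m]^K$, let
$$d_A(y)=\min_{x\in A}\big|\{i:y_i\notin\{*,x_i\}\}\big| .$$
This is the least number of coordinates that must be replaced by $*$ for the subcube to meet $A$.

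**Lemma 7.** Let $A$ have density $a>0$ in $[m]^K$. Choose the coordinates of $y$ independently, each equal to $*$ with probability $1/2$ and otherwise uniform in $[m]$. Then $\mathbb E\,2^{d_A(y)}\le1/a$.

*Proof.* We use induction on $K$; the case $K=0$ is trivial. For $z\in[m]$, let $A_z\subseteq[m]^{K-1}$ be the slice of $A$ with last coordinate $z$. Let $A'=\bigcup_zA_z$ have density $b$, and let $A_z$ have density $r_zb$. The numbers $r_z\in[0,1]$ have average $r=a/b$. Write $y'$ for the first $K-1$ coordinates of $y$.

If $y_K=*$, then $d_A(y)=d_{A'}(y')$, so the conditional expectation is at most $1/b$.

If $y_K=z$, then $d_A(y)\le\min\{d_{A_z}(y'),\,1+d_{A'}(y')\}$, where the first term is infinite for an empty slice. The conditional expectation is at most
$$\frac1b\min\Big(\frac1{r_z},\,2\Big)\le\frac{3-2r_z}{b}.$$
Averaging gives $\mathbb E\,2^{d_A(y)}\le(2-r)/b\le1/(rb)=1/a$. ∎

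**Parameters.** Assume $P\ge16$, and set
$$t=\frac Pg,\qquad \ell=\log(2t),\qquad G=\sqrt{\frac{gP}{\ell}},\qquad m=\Big\lceil2\sqrt{t/\ell}\Big\rceil,\qquad K=\Big\lfloor\frac Pm\Big\rfloor .$$
Since $1\le\ell\le2t$, we have $2\le m\le4\sqrt{t/\ell}\le P$. It follows that
$$gm\ge2G,\qquad Km\ge\frac P2\ge\frac G2,\qquad K\ge\frac{G\ell}{8},\qquad \log\frac PG\le\ell. \tag{2}$$
Let $M=(m+1)^K$ and $w=Mm^{K-1}$, and choose $L=w$.

**Construction.** The DAG has three kinds of nodes.

- For every $x\in[m]^K$, there are $M$ source nodes, called the *data nodes* of $x$.
- Every data node has $K$ private children, called its *leaves*.
- Every pattern $y$ with at least one fixed coordinate is a *control node*. Its parents are all data nodes of points in $B(y)$, and all control nodes $y'$ with $B(y')\subsetneq B(y)$.

**With replication.** Label $Km\le P$ processors by the pairs $(i,z)\in[K]\times[m]$. Processor $(i,z)$ computes the $w$ data nodes of the points with $x_i=z$, the $i$-th leaf of each of them, and the at most $w$ control nodes with $y_i=z$. These sets are closed under taking parents, and they cover the DAG. One superstep without communication suffices, so $\mathrm{OPT}_{\rm rep}\le3w+L=4w$.

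**Without replication.** Fix any non-replicating schedule. Let $Q_p$ be the set of points all of whose data nodes are eventually present on $p$. If $p$ computes the control node $y$, then $B(y)\subseteq Q_p$.

*Case 1: some $Q_p$ has density above $1/2$.* At least $mw/2$ data nodes are present on $p$. If $p$ neither receives nor sends such a node, then the node is present only on $p$, and $p$ computes all $K$ of its leaves. The cost is at least the number of nodes that $p$ computes, plus $g/2$ times the total number of values that it sends and receives. By (2), this is at least
$$\frac{\min(g,K)}{2}\cdot\frac{mw}{2}\ \ge\ \frac{Gw}{8}.$$

*Case 2: every complement $A_p=[m]^K\setminus Q_p$ has density at least $1/2$.* Write $d_p=d_{A_p}$. For a random pattern, Lemma 7 gives $\mathbb E\sum_p2^{d_p(y)}\le2P$, so this sum exceeds $4P$ with probability less than $1/2$. With probability at least $1/2$, the pattern has at least $K/2$ fixed coordinates. Hence there is a control node $y^0$ with at least $K/2$ fixed coordinates and
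$$\sum_p2^{d_p(y^0)}\le4P .$$

We build a path from $y^0$. Given a control node $y^j$, let $p_j$ be its processor. Then $d_{p_j}(y^j)\ge1$. Obtain $y^{j+1}$ by replacing $d_{p_j}(y^j)$ coordinates by $*$, so that $B(y^{j+1})$ meets $A_{p_j}$. Stop at the first $r$ for which $y^r$ has no fixed coordinate.

The nodes $y^0,\dots,y^{r-1}$ form a directed path. Their processors are pairwise distinct, because every subcube after $B(y^j)$ meets $A_{p_j}$. So the schedule has at least $r$ supersteps, and its cost is at least $rw$.

Replacing coordinates by $*$ cannot increase any $d_p$. By concavity of the logarithm,
$$\frac K2\ \le\ \sum_{j<r}d_{p_j}(y^j)\ \le\ \sum_{j<r}d_{p_j}(y^0)\ \le\ r\log\frac{4P}{r}.$$
Write $r=\theta G$. If $\theta<1$, then (2) gives $\log(4P/r)\le\ell\,(3+\log(1/\theta))$, and hence
$$\theta\,\big(3+\log(1/\theta)\big)\ge\frac1{16}.$$
Thus $\theta$ is bounded below by a positive absolute constant.

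In both cases the cost is $\Omega(Gw)$, so $\rho(P,g)=\Omega(G)$. ∎

### A.5 Proof of the lower bounds in Theorems 2 and 3

Let $P$ be sufficiently large, and set
$$\delta=\frac{24}{\log P}\le\frac12,\qquad I=\Big\lfloor\frac{\log^2P}{144}\Big\rfloor,\qquad q_i=P^{-1/3}(1-\delta)^i\quad(0\le i\le I).$$
Let $\mu_i$ be the distribution of a subset of $[P]$ that contains each element independently with probability $q_i$. Since $1-\delta\ge2^{-2\delta}$, we have $q_i\ge P^{-2/3}$. Therefore
$$\mu_i(\{\emptyset\})\le e^{-P^{1/3}}\le2^{-I}. \tag{3}$$

A *thinning* $T'$ of a set $T$ is obtained by deleting each element independently with probability $\delta$. If $T\sim\mu_i$, then $T'\sim\mu_{i+1}$. For a family $\mathcal F$ of subsets of $[P]$, define
$$\mathcal F^\circ=\big\{T:\Pr[T'\in\mathcal F]\ge1-\delta/2\big\}.$$

**Lemma 8.** If $\mu_{i+1}(\mathcal F)\le P^{-1/4}$, then $\mu_i(\mathcal F^\circ)\le\mu_{i+1}(\mathcal F)/4$.

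*Proof.* Let $D$ denote relative entropy in bits. We first show that if $T\sim\nu$ and $T'\sim\nu'$, then
$$D(\nu'\,\|\,\mu_{i+1})\le(1-\delta)\,D(\nu\,\|\,\mu_i). \tag{4}$$

View sets as bit strings. The chain rule gives $D(\nu\|\mu_i)=\sum_kD_k$. Here $D_k$ is the expected relative entropy of bit $k$, conditioned on all earlier bits, with respect to a Bernoulli$(q_i)$ variable. By convexity, conditioning on fewer bits cannot increase this quantity. Hence the marginals of $\nu$ and $\mu_i$ on a fixed set $R$ of coordinates have relative entropy at most $\sum_{k\in R}D_k$.

Thinning intersects $T$ with an independent random set $R$ that contains each element with probability $1-\delta$. Averaging over $R$ and using the joint convexity of $D$ proves (4).

Now let $a=\mu_i(\mathcal F^\circ)$ and $b=\mu_{i+1}(\mathcal F)$. We may assume that $a>0$, and then $b>0$. Let $\nu$ be $\mu_i$ conditioned on $\mathcal F^\circ$. Then $D(\nu\|\mu_i)=\log(1/a)$ and $\nu'(\mathcal F)\ge1-\delta/2$. Apply the data processing inequality to the indicator of $\mathcal F$. Since binary entropy is at most 1, this and (4) give
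$$(1-\delta)\log\frac1a\ \ge\ \Big(1-\frac\delta2\Big)\log\frac1b-1\ \ge\ (1-\delta)\log\frac1b+2 .$$
The last step uses $\frac\delta2\log\frac1b\ge3$. It follows that $a\le b/4$. ∎

**Construction.** Let $M$ be a large integer, and set $c=\lfloor MP^{-1/4}\rfloor$. For each $0\le i\le I$ and each nonempty $T\subseteq[P]$, create a *task* $(i,T)$. This is a directed path of unit-weight nodes: a *head* of $2^P$ nodes, followed by a *body* of $\lceil M\mu_i(\{T\})\rceil$ nodes.

For $i<I$ and $\emptyset\ne T'\subseteq T$, add an edge from the last node of $(i,T)$ to a head node of $(i+1,T')$. Use different head nodes for different sets $T$, so that all in-degrees are at most 2. Finally, add an isolated path of $c$ nodes.

**With replication.** Processor $p$ executes all tasks with $p\in T$. This set of nodes is closed under taking parents, and its size is at most
$$(I+1)\big(MP^{-1/3}+2^P(2^P+1)\big).$$
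This is at most $c$ if $P$ is large and $M$ is sufficiently large in terms of $P$. One processor also executes the isolated path. No communication is needed. Hence $c\le\mathrm{OPT}_{\rm rep}\le2c$ in the delay model, and $\mathrm{OPT}_{\rm rep}\le3c$ in BSP with $L=c$ and any $g$.

**Without replication.** A non-replicating BSP schedule with $L=c$ gives a delay schedule of no larger cost: execute the computation phases in order, with a pause of length $c$ after each. It therefore suffices to bound the makespan $C$ of a non-replicating delay schedule.

Let $\mathcal U_{j,i}$ consist of the empty set and all $T$ for which the last node of $(i,T)$ starts at time $jc$ or later. Put $u(j,i)=\mu_i(\mathcal U_{j,i})$. If $T\in\mathcal U_{j,i}$, then all subsets of $T$ belong to $\mathcal U_{j,i+1}$. We claim that for $j\ge0$ and $i<I$,
$$u(j,i)\ \le\ \frac2\delta\,u(j+1,i+1)+\frac14\,u(j,i+1). \tag{5}$$

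To see this, let $\mathcal F_p$ contain the nonempty sets $T'$ for which all body nodes of $(i+1,T')$ start on processor $p$ in the window $[jc,(j+1)c)$. The families $\mathcal F_p$ are disjoint subfamilies of $\mathcal U_{j,i+1}$. A processor starts at most $c$ nodes in this window, so $\mu_{i+1}(\mathcal F_p)\le c/M\le P^{-1/4}$.

Call $T\in\mathcal U_{j,i}$ *delayed* if its thinning lies in $\mathcal U_{j+1,i+1}$ with probability at least $\delta/2$. By Markov's inequality, the delayed sets have $\mu_i$-measure at most $\frac2\delta\,u(j+1,i+1)$.

Suppose that $T\in\mathcal U_{j,i}$ is not delayed. Then $T\notin\mathcal U_{j+1,i}$, so the last node of $(i,T)$ starts in the window, on some processor $p$. Take any $T'\subseteq T$ outside $\mathcal U_{j+1,i+1}$. There is a directed path from the last node of $(i,T)$ through the whole body of $(i+1,T')$, and all its nodes start in the window. Changing processors would require a delay of $c$, so the entire path runs on $p$. Hence $T'\in\mathcal F_p$.

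This shows that $T\in\mathcal F_p^\circ$. By Lemma 8, the sets in $\mathcal U_{j,i}$ that are not delayed have measure at most
$$\sum_p\mu_i(\mathcal F_p^\circ)\le\frac14\sum_p\mu_{i+1}(\mathcal F_p)\le\frac14\,u(j,i+1),$$
which proves (5).

Finally, let $S=\lfloor C/c\rfloor+1$, so that $\mathcal U_{S,i}=\{\emptyset\}$ for all $i$. For $0\le j\le S$ and $0\le i\le I$, we have
$$u(j,i)\le(8/\delta)^{S-j}\,2^{\,i-I}.$$
For $i=I$ this is trivial, and for $j=S$ it follows from (3). The other cases follow by downward induction on $i$, since each of the two terms in (5) is at most half of the claimed bound.

Since $u(0,0)=1$, we obtain
$$S\ \ge\ \frac{I}{\log(8/\delta)}\ =\ \Omega\!\left(\frac{\log^2P}{\log\log P}\right).$$
As $C\ge(S-1)c$ and $\mathrm{OPT}_{\rm rep}\le3c$, both lower bounds follow. ∎
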